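# Bayesian Network Classifiers under Distribution Shift: Exponential Lower Bounds for OBDD Approximation with Inverse Polynomial Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chubarian and Turán showed that a Tree Augmented Naive Bayes Classifier (TAN) can be approximated with error $\varepsilon$, under its own input distribution, by an Ordered Binary Decision Diagram (OBDD) of size polynomial in the size of the TAN and $1/\varepsilon$. We show that this fails when the inputs come from another TAN. We construct two TAN on $n$ variables, whose trees are paths, such that approximating the first with error $1/(32n^2)$ under the input distribution of the second requires size $2^{\Omega(n^{1/12})}$ in every variable ordering. We also prove lower bounds, again for inverse polynomial error, for quadratic threshold functions of path-width one when the distribution may be generated in any ordering. They are exponential for width three and superpolynomial for width two. Thus, without a common ordering, a fully polynomial size bound holds for path-width $k$ and width $w$ exactly when $k=0$ or $w=1$.

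## 1 Introduction

A learned classifier is often compiled into a data structure that supports reasoning about its decisions. Chan and Darwiche [4] introduced the use of *Ordered Binary Decision Diagrams (OBDD)* for this purpose in the case of Bayesian network classifiers. Exact compilation can require exponential size even for linear threshold functions [18], which leads to the study of *approximate* compilation.

The quality of an approximation depends on a distribution over the inputs. Chubarian and Turán [6] use the *input distribution* of the classifier itself. For the *Tree Augmented Naive Bayes Classifier (TAN)* of Friedman *et al.* [9], with $n$ Boolean variables and $d$-bit probabilities, they obtain error $\varepsilon$ with an OBDD of size $poly(n,d,1/\varepsilon)$.

A classifier that is part of a larger system need not receive inputs from its own distribution. Suppose that the classifier is a TAN $N$, and the inputs are generated by a second TAN $N'$, which is fully known to the compiler. The proof in [6] still applies if the two trees agree, or if one of the networks is Naive Bayes. We show that in general no polynomial bound is possible.

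**Theorem 1.1.** *For infinitely many $n$ there are TAN $N$ and $N'$ over the same $n$ Boolean variables, both having a path as their tree, with the following property. For every $0\le\varepsilon\le 1/(32n^2)$, the smallest OBDD, over all variable orderings, that approximates the classifier of $N$ with error at most $\varepsilon$ under the input distribution of $N'$ has size*
$$2^{\Theta(n^{1/12})}.$$
*All conditional probabilities are non-zero. They have $O(n^{1/12})$ bits in $N$ and $O(\log n)$ bits in $N'$.*

The result of [6] for TAN is derived from a theorem on *quadratic threshold functions (QTF)* [6, Theorem 1.2]. For a QTF of path-width $k$ and a distribution of width $w$, both specified by $d$-bit numbers, it gives an OBDD of size $poly(n,2^k,d,w,1/\varepsilon)$.

Each of the two width parameters is witnessed by a variable ordering. The statement of the theorem does not relate these orderings, but its proof uses the same ordering for both. This is no restriction in the application made in [6]. It is also no restriction if $k=0$ (linear threshold functions) or $w=1$ (product distributions), as one of the orderings is then arbitrary. Our second theorem shows that for all other values of $k$ and $w$ the assumption cannot be dropped.

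**Theorem 1.2.** *Let the width of a distribution be measured in its best variable ordering. Each of the following holds for infinitely many $n$.*

*a) There is an $n$-variable QTF of path-width 1 with $d$-bit integer coefficients, $d=\Theta(n^{1/12})$, and a distribution of width at most 3, such that every OBDD with error at most $1/(32n^2)$ has size $2^{\Omega(d)}$.*

*b) There is an $n$-variable QTF of path-width 1 with $O(n)$-bit integer coefficients, and a distribution of width 2, such that every OBDD with error at most $n^{-c_0}$ has size $n^{\Omega(\log n)}$. Here $c_0$ is an absolute constant.*

*Both distributions are specified by $O(\log n)$-bit probabilities.*

The dependence on $d$ in part *a)* is optimal, since storing partial sums gives an exact OBDD of size $2^{O(d)}poly(n)$. We do not claim that the exponent $1/12$, or the bound in part *b)*, is the worst possible. The case of constant error is left open.

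The input distribution in Theorem 1.1 is a mixture of two distributions. The first is uniform, and it forces the OBDD to read the variables roughly along the path of $N$. Under the second, the variables are nearly perfect copies of independent bits. Two copying errors can then cancel the leading terms of the polynomial, so that the output is decided by a bit whose address depends on both errors. The main step is to show that a program reading along the path cannot retain this bit. This is done by an information-theoretic argument involving many layers of the OBDD at once.

Section 2 reviews earlier work and Section 3 contains preliminaries. Section 4 gives the lemma used to restrict the ordering. Section 5 proves the lower bound for programs of a special form. The networks are described in Section 6, and Section 7 reduces arbitrary OBDD to the special form, proving Theorems 1.1 and 1.2 *a)*. Section 8 proves Theorem 1.2 *b)*.

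## 2 Related work

The construction in [6] extends the approximation of linear threshold functions by Meka and Zuckerman [15] and Gopalan *et al.* [11]. It is generalized to bounded tree-width and to mixtures of bounded-width distributions in [7]; see also Chubarian *et al.* [5]. The distribution in Theorem 1.1 is a mixture of distributions of width one and two, so a condition on the orderings is needed for mixtures as well.

Lower bounds for approximate OBDD are proved by Krause *et al.* [14] and Bollig *et al.* [2]. De Colnet and Mengel [8], motivated by [6], prove such bounds for d-DNNF. These results concern the uniform distribution, under which our functions have fully polynomial approximations.

Conflicts between orderings are a classical source of lower bounds for exact OBDD (see Wegener [19]). Khosravi *et al.* [13] show that computing expected predictions is hard when the predictor and the distribution have different decompositions. We are not aware of an earlier superpolynomial size lower bound for approximating a bounded path-width QTF, with inverse polynomial error, under a bounded-width distribution.

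Several of our tools are adapted from other work:

- Razgon [17] bounds OBDD size by the edges crossing a prefix of the ordering.
- The passage from a nearly monochromatic rectangle to a monochromatic one in Lemma 4.1 is an idea of Gavinsky and Lovett [10].
- Cancelling leading digits to address a bit is the familiar link between comparison and indexing; see Miltersen *et al.* [16].
- Section 5 uses the rectangle property together with the chain rule, as is usual in information complexity [1].
- The counting argument in Section 8 is in the spirit of Kapralov *et al.* [12].

## 3 Preliminaries

Truth values are $\pm1$. Changing to $0,1$ preserves the quadratic terms of a polynomial and adds $O(\log n)$ bits to its coefficients. Logarithms are base 2.

### OBDD and distributions

An OBDD is layered and reads all variables in a fixed ordering. Its *size* is the number of its nodes. Its *error* for a function $f$ under a distribution is the probability that its output differs from $f$.

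A *generator OBDD* has a single sink, and the two edges leaving each other node carry probabilities summing to one. It generates an assignment by a random walk from the source. A distribution has *width* at most $w$ if it has a generator, in some ordering, with at most $w$ nodes per layer. A Markov chain of Boolean variables has width at most 2.

### TAN and QTF

A TAN $N$ is a Bayesian network over a class variable $C$ and input variables $v_1,\dots,v_n$. The parents of an input variable are $C$ and at most one other input variable. The classifier $f_N(v)$ is $1$ if $P_N(v,C=1)\ge P_N(v,C=-1)$, and $-1$ otherwise. The *input distribution* is the marginal distribution of $v$.

A QTF is a function $sgn(q)$, where $q$ is a multilinear quadratic polynomial. Its *path-width* is that of the graph formed by the quadratic terms of $q$. In our examples this graph is a path together with isolated vertices, so the path-width is 1. Such functions can be realized by TAN.

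**Proposition 3.1.** *Let $q=\gamma+\sum_{j=1}^n(\alpha_j+\beta_jv_{j-1})v_j$, with $\beta_1=0$, have integer coefficients whose absolute values sum to at most $W\ge2$. If $q$ is never zero, then $sgn(q)=f_N$ for a TAN $N$ on the path $v_1,\dots,v_n$ with non-zero, $O(\log W)$-bit probabilities.*

*Proof.* Let $\delta$ be the largest power of two not exceeding $W^{-2}$. Put $t_0=\gamma$ and $t_j=(\alpha_j+\beta_jv_{j-1})v_j$. Define
$$P_N(C=c)=\frac{1+c\delta t_0}{2},\qquad P_N(v_j\mid v_{j-1},C=c)=\frac{1+c\delta t_j}{2}.$$
Then
$$\frac12\ln\frac{P_N(v,1)}{P_N(v,-1)}=\sum_{j=0}^n\operatorname{artanh}(\delta t_j).$$
For $|t|\le1/2$ we have $|\operatorname{artanh}t-t|\le|t|^3$. So the sum differs from $\delta q(v)$ by at most $(\delta W)^3<\delta$. As $|q(v)|\ge1$, the signs agree. □

### Information

Entropy and mutual information are denoted by $H$ and $I$. *Distance* means total variation distance. Besides the chain rule we use the following standard facts.

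**(I1)** Both $I(A;B\mid G,M)$ and $I(A,M;B\mid G)$ are at most $I(A;B\mid G)+H(M)$.

**(I2)** If $A_1,\dots,A_m$ are independent given $G$, then $\sum_i I(A_i;B\mid G)\le H(B)$.

**(I3)** The distribution of $(A,B)$ is within distance $\sqrt{I(A;B)}$ of the product of its marginals (Pinsker's inequality).

**(I4)** If $(A,B)$ and $(A',B')$ have distance $\tau$, and $A,A'$ take values in $\{\pm1\}^\Delta$, then $|H(A\mid B)-H(A'\mid B')|\le\tau\Delta+1$.

To see (I4), write both distributions as mixtures with a common component $Q$ of weight $1-\tau$. Both conditional entropies then lie between $(1-\tau)H_Q(A\mid B)$ and this number plus $\tau\Delta+1$.

## 4 Level sets of quadratic polynomials

The following lemma will show that a small approximating OBDD cannot separate the variables of many quadratic terms. Probabilities and densities in this section are uniform.

**Lemma 4.1.** *Let $F(a,b,c)$ be a quadratic polynomial in $\nu$ Boolean variables, divided into three groups, the third possibly empty. Let $A$ be the matrix of coefficients of the terms $a_ib_j$, and let $\mu=\Pr[F=\theta]>0$. Let $\varphi(a,b,c)$ be a 0–1 function such that, for each $c$, there are at most $S$ different functions $\varphi(a,\cdot,c)$. If $\varphi$ differs from the indicator of $F=\theta$ with probability $\varepsilon\le\mu/(4\nu+6)$, then*
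$$\operatorname{rank}A\le\log(32S/\mu^2).$$

*Proof.* Let $B_{ac}=\{b:F(a,b,c)=\theta\}$ and $\Phi_{ac}=\{b:\varphi(a,b,c)=1\}$. Call $(a,c)$ *good* if the density of $\Phi_{ac}$ is at least $\mu/4$, and also at least $2\nu+2$ times the density of $\Phi_{ac}\triangle B_{ac}$.

The average density of $\Phi_{ac}$ is at least $\mu-\varepsilon$. Pairs that are not good contribute at most $\mu/4+(2\nu+2)\varepsilon$ to this average. Hence good pairs have density at least $\mu/4$. There is therefore a value $c$ and a set $T$ of density at least $\mu/(4S)$ such that all pairs $(a,c)$ with $a\in T$ are good and have the same set $\Phi_{ac}=\Phi$.

Choose at most $\nu+1$ points $a^0,a^1,\dots$ of $T$ spanning its affine hull. The set $T'=\Phi\cap\bigcap_i B_{a^ic}$ contains at least half of $\Phi$, so its density is at least $\mu/8$. As $F(a^i,b,c)=\theta$ for all $i$ and all $b\in T'$,
$$(a^i-a^0)^{\top}A\,(b-b')=0\qquad\text{for all } b,b'\in T'.$$
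Thus the rank of $A$ is at most the sum of the codimensions of the affine hulls of $T$ and $T'$. An affine subspace of codimension $j$ contains at most a $2^{-j}$ fraction of the cube. So the rank is at most $\log(4S/\mu)+\log(8/\mu)$. □

We combine this with a simple estimate. If $A$ has $e$ non-zero entries, with at most $g$ in every row and column, then
$$\operatorname{rank}A\ge e/g^2. \tag{1}$$
Indeed, at least $e/g$ rows are non-zero, and the supports of a column basis cover all of them.

## 5 The lower bound for grid programs

Let $s\ge 1$ be an integer, and put
$$\Delta=1024\,s,\qquad m=\Delta^2.$$

### Description of grid programs

For each position $(r,c)\in[m]^2$ the input contains bits $x^{rc}_\ell,y^{rc}_\ell$ for $0\le\ell\le\Delta$, and bits $z^{rc}_i$ for $1\le i\le\Delta$. A star stands for all values of an index, and an omitted subscript stands for all subscripts. For example, $z^{r*}_{>\ell}$ consists of the bits $z_i^{rc}$ with $c\in[m]$ and $i>\ell$.

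A *grid program* is deterministic and has $2^s$ states, one of them initial. It processes rows $1,\dots,m$ and then columns $1,\dots,m$. Each row and each column is processed in steps labeled $0,\dots,\Delta$. These steps are executed in a fixed order, which may be different for different rows and columns.

- In step $\ell$ of row $r$, the new state is an arbitrary function of the old state, $x^{r*}_\ell$ and $z^{r*}_{>\ell}$.
- In step $\ell$ of column $c$, the new state is an arbitrary function of the old state, $y^{*c}_\ell$ and $z^{*c}_{>\ell}$.

The output is a function of the last state.

**Theorem 5.1.** *Choose $x$, $z$ and $(r,c,j)\in[m]^2\times[\Delta]$ uniformly and independently. Obtain $y$ from $x$ by negating $x_0^{rc}$ and $x_j^{rc}$. For every grid program, with probability at least $1/8$ it holds that $x_j^{rc}=-x_0^{rc}$ and the output differs from $x_0^{rc}z_j^{rc}$.*

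We compare two experiments. In both of them $u$ is a uniform array of the same shape as $x$, and $y$ is obtained from $u$ by negating $u_0^{rc}$.

- In the *real* experiment, $x$ is obtained from $u$ by negating $u^{rc}_j$. This is the distribution in the theorem.
- In the *hybrid* experiment, $x=u$. The computation then does not depend on $j$.

Let $\Pi$ be the list of the $\Delta+2$ states at the start of row $r$ and after each of its steps. Let $\Psi$ be the corresponding list for column $c$. Each list has entropy at most $(\Delta+2)s$. Let $u^+=(u_j^{rc'})_{c'>c}$, and let $u^-$ be the rest of $u$. Define the *view*
$$V=\big(r,c,j,\ u^-,\ z^{*,>c},\ z^{r*}_{>j},\ \Pi,\ \Psi\big).$$

**Lemma 5.2.** *In the real experiment, the output is independent of $z_j^{rc}$ given $V$.*

*Proof.* Fix $V$, and let $z^\circ$ be the part of $z$ not listed in it. This part includes $z_j^{rc}$. The pair $(u^+,z^\circ)$ is uniform on the set of values satisfying four conditions:

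1. The rows before $r$ lead to the first state of $\Pi$.
2. Each step of row $r$ makes the transition listed in $\Pi$.
3. The rows after $r$ and the columns before $c$ lead from the last state of $\Pi$ to the first state of $\Psi$.
4. Each step of column $c$ makes the transition listed in $\Psi$.

Only the condition for step $j$ of row $r$ involves $u^+$, and that condition does not involve $z^\circ$. So the set is a Cartesian product, and $u^+$ and $z^\circ$ are independent given $V$. The computation after column $c$ is determined by $V$ and $u^+$. □

**Lemma 5.3.** *The distributions of $(V,z)$ in the two experiments have distance at most $2\sqrt{s/m}$.*

*Proof.* Fix $r,c,j$. Let $\sigma$ be the state after step $j$ of row $r$. Let $G$ consist of $z$ and all bits of $x$ except $x_j^{rc'}$ for $c'\ge c$.

Up to the end of column $c$, all other steps read only bits determined by $u_j^{rc}$ and $G$. Thus $(V,z)$ is the same function of $(u_j^{rc},G,\sigma)$ in both experiments.

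The triple $(x_j^{rc},G,\sigma)$ has the same distribution in both experiments. We have $u_j^{rc}=x_j^{rc}$ in one of them and $u_j^{rc}=-x_j^{rc}$ in the other. The bit $x_j^{rc}$ is uniform and independent of $G$. By (I3) and the triangle inequality, the distance is at most $2\sqrt{I(x_j^{rc};\sigma\mid G)}$.

As a function of $(x,z)$, the state $\sigma$ does not depend on $c$. By the chain rule, the information terms for $c=1,\dots,m$ sum to at most $s$. The lemma follows by concavity of the square root. □

It remains to show that in the hybrid experiment the view says little about $z_j^{rc}$. The list $\Psi$ is long enough to contain all of $z^{rc}$, and it depends on $r$ through the negated bit of $y$. The next lemma shows that it nevertheless adds only $O(s)$ bits of information about the whole of row $r$. Write
$$K=(u,\ z^{*,>c}).$$

**Lemma 5.4.** *In the hybrid experiment, the average over $r,c$ of $I(z^{r*};\Psi\mid\Pi,K)$ is at most $6s$.*

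*Proof.* Fix $r$ and $c$. Let $M$ be the first state of $\Psi$, and put $Y=y^{*c}$, $Z=z^{*c}$ and $\zeta=z^{rc}$. Then $\Psi$ is a function of $(M,Y,Z)$, and $Y$ is a function of $K$.

The list $\Pi$ is determined by its first state, $u$ and $z^{r*}$. By (I1),
$$I(z^{r*};\Psi\mid\Pi,K)\le I(z^{r*},\Pi;\Psi\mid K)\le s+H(\Psi\mid K)-H(\Psi\mid K,z^{r*}).$$
The first entropy is at most $s+H(\Psi\mid M,Y)$.

For the second entropy, note that row $r$ and column $c$ meet in one position, so $I(Z;K,z^{r*}\mid Y,\zeta)=0$. Using (I1) again,
$$\begin{aligned}
H(\Psi\mid K,z^{r*})&\ge H(\Psi\mid M,K,z^{r*})\\
&\ge H(\Psi\mid M,Y,\zeta)-I(Z;K,z^{r*}\mid M,Y,\zeta)\\
&\ge H(\Psi\mid M,Y,\zeta)-s.
\end{aligned}$$
Combining these bounds gives
$$I(z^{r*};\Psi\mid\Pi,K)\le3s+I(\zeta;\Psi\mid M,Y)\le 3s+\Delta-H(\zeta\mid\Psi,Y). \tag{2}$$

Next we show that $M$ is almost independent of column $c$. Let $M_0$ be the state after the last row. As a function of $(u,z)$ it depends on neither $r$ nor $c$. Put $T_c=(u^{*c},z^{*c})$ and
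$$\delta_c=I(M_0;T_c\mid T_1,\dots,T_{c-1}).$$
Then $\sum_c\delta_c\le s$. The state $M$ is a function of $M_0,T_1,\dots,T_{c-1}$, and this function does not depend on $r$. As the $T_i$ are independent, $I(M;T_c)\le\delta_c$.

Let $Q_c$ be the distribution in which $M$ keeps its marginal, while $(Y,Z)$ is uniform and independent of $M$. It does not depend on $r$. The pair $(Y,Z)$ is $T_c$ with one bit negated, and negating a bit preserves $Q_c$. So by (I3), for every $r$ the distribution of $(M,Y,Z)$ is within distance $\sqrt{\delta_c}$ of $Q_c$.

Under $Q_c$, with $\Psi$ computed from $(M,Y,Z)$, fact (I2) gives
$$\sum_{r}\big(\Delta-H(z^{rc}\mid\Psi,Y)\big)=\sum_r I(z^{rc};\Psi\mid Y)\le(\Delta+2)s.$$
By (I4) and concavity, the average of the right side of (2) is at most
$$3s+\frac{(\Delta+2)s}{m}+\Delta\sqrt{s/m}+1\le 6s.\qquad\square$$

**Lemma 5.5.** *In the hybrid experiment, $I(z_j^{rc};V)\le1/128$.*

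*Proof.* The bit $z_j^{rc}$ is independent of $(r,c,j,K,z^{r*}_{>j})$. Hence $I(z_j^{rc};V)$ is at most the average over $r,c,j$ of
$$I\big(z^{*c};\Pi\mid u,z^{r*}_{>j},z^{*,>c}\big)+I\big(z_j^{r*};\Psi\mid\Pi,K,z^{r*}_{>j}\big).$$

For the first term, fix $r$ and $j$. The list $\Pi$ does not depend on $c$, so the sum over $c$ is at most $H(\Pi)\le(\Delta+2)s$.

For the second term, fix $r$ and $c$. Neither list depends on $j$, so the sum over $j$ equals $I(z^{r*};\Psi\mid\Pi,K)$.

By Lemma 5.4 the average is at most $(\Delta+2)s/m+6s/\Delta\le 8s/\Delta=1/128$. □

*Proof of Theorem 5.1.* Consider the pair consisting of the hybrid view and an independent uniform bit. By Lemmas 5.3 and 5.5 and (I3), its distance from the real pair $(V,z_j^{rc})$ is at most
$$2\sqrt{s/m}+\sqrt{1/128}<1/8.$$

By Lemma 5.2, the real output can be generated by a randomized rule applied to $V$, without changing its joint distribution with $(V,z_j^{rc})$. Extend the rule arbitrarily to views that do not occur in the real experiment.

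The event in the theorem is that $u_0^{rc}=u_j^{rc}$ and the output differs from $u_0^{rc}z_j^{rc}$. Both $u$-bits belong to the view. For the hybrid view, with an independent bit in place of $z_j^{rc}$, this event has probability $1/4$. So its real probability is at least $1/8$. □

## 6 The classifier and the distribution

Keep $s,\Delta,m$ as in Section 5. Let $h=4m(s+1)$, and let $p$ be a prime with
$$2s(\Delta+1)\le p\le4s(\Delta+1).$$
A *line* is one of the $p^2$ affine functions $L:\mathbb F_p\to\mathbb F_p$. An *item* is a triple $g=(\omega,\omega',L)$, where $\omega,\omega'\in[h]$ are distinct and $L$ is a line.

Each item has *symbols* $x^g_\ell,y^g_\ell$ for $0\le\ell\le\Delta$ and $z_i^g$ for $1\le i\le\Delta$. There is one further symbol $t$.

### Description of the path

For every $g$ and $\ell$ form the word
$$X^g_\ell=x^g_\ell\,z^g_{\ell+1}\ \ x^g_\ell\,z^g_{\ell+2}\ \cdots\ x^g_\ell\,z^g_\Delta\ \ x^g_\ell\,t.$$
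In particular, $X^g_\Delta=x^g_\Delta\,t$. Define $Y^g_\ell$ in the same way, with $y_\ell^g$ in place of $x_\ell^g$.

For $g=(\omega,\omega',L)$, place $X^g_\ell$ in the *cell* $(\omega,\ell,L(\ell))$ and $Y^g_\ell$ in the cell $(\omega',\ell,L(\ell))$. Concatenate the words of each cell in any order. *Window* $\omega$ is the concatenation of the $(\Delta+1)p$ cells with first component $\omega$.

Write down $t$, followed by all windows. Give every position of the resulting word its own variable, called a *copy* of the symbol at that position. These variables form a path $v_0,\dots,v_e$, where $e$ is even. Cells and windows are subpaths. With two additional variables $\xi,\xi'$, the number of variables is
$$n=e+3=\Theta(h^2p^2\Delta^2)=\Theta(s^{12}).$$

### Description of the polynomial

Let
$$F=\sum_{i=1}^e(-1)^i\,v_{i-1}v_i.$$
Define a second polynomial $R$ as follows. For each copy of a symbol $z_i^g$, take its product with the preceding variable on the path. The coefficient is $2^i$ if the copy lies in an $X$-word, and $-2^i$ if it lies in a $Y$-word. Let $R$ be the sum of these terms. Put
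$$q=\Lambda\,(2F+\xi-\xi')+2R+1,\qquad\Lambda=2^{\Delta+1}n,\qquad f=sgn(q).$$
The value of $q$ is always odd, and $|2R+1|<\Lambda$. All quadratic terms are edges of the path. The absolute values of the coefficients sum to $2^{\Theta(s)}$.

Call an assignment *consistent* if $\xi=\xi'$ and all copies of each symbol agree. For such an assignment $F=0$. Indeed, in each word together with the preceding $t$, the two edges at a $z$-symbol cancel, and so do the two edges at $t$. Thus $q=2R+1$, where
$$R=\sum_g\sum_{\ell=0}^{\Delta}(x^g_\ell-y^g_\ell)\sum_{i>\ell}2^iz_i^g. \tag{3}$$

### Description of $D$

Divide the variables into the following *runs*:

- the pair $\xi,\xi'$;
- the copies of $t$;
- for each $g$ and $i$, the copies of $z^g_i$;
- for each $g$ and $\ell$, the copies of $x^g_\ell$ followed by the copies of $y^g_\ell$.

Let $\eta$ be a power of two in $[1/(4n),1/(2n)]$. Under $D$, the first variable of each run is uniform. Every other variable is the negation of its predecessor in the run with probability $\eta$, and equals it otherwise. A negation is called a *flip*. All these choices are independent.

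Listing the runs one after another shows that $D$ is a Markov chain. The uniform distribution is denoted by $U$.

## 7 Proof of Theorems 1.1 and 1.2 a)

Both results follow from the next statement.

**Theorem 7.1.** *Let $s$ be sufficiently large. Let $B_U$ and $B_D$ be OBDD with the same ordering that approximate $f$ with error at most $1/(16n^2)$ under $U$ and $D$, respectively. Then one of them has size greater than $2^{s/10}$.*

Suppose that both sizes are at most $2^{s/10}$. We first derive two properties of the ordering. A prefix of the ordering *cuts* an edge of the path if it contains exactly one of its endpoints.

**Lemma 7.2.** *Every prefix cuts at most $s$ edges.*

*Proof.* Under $U$, the value of $F$ is a sum of $e$ independent uniform signs. It is therefore even, and $\mu=\Pr[F=0]\ge1/n$.

If $(\xi,\xi')=(1,-1)$, then $f=1$ exactly when $F\ge0$. If $(\xi,\xi')=(-1,1)$, then $f=1$ exactly when $F>0$. Let $\varphi$ indicate that $B_U$ outputs $1$ under the first setting and $-1$ under the second. Each setting has probability $1/4$, so $\varphi$ differs from the indicator of $F=0$ with probability at most
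$$\frac1{4n^2}\le\frac{\mu}{4(n-2)+6}.$$

Divide the path variables into those inside and those outside the prefix. Fixing the former leaves at most $2^{s/5}$ different subfunctions of $\varphi$, one for each pair of nodes of $B_U$. By Lemma 4.1 and (1), the number of edges cut is at most
$$4\log\big(32\cdot2^{s/5}n^2\big)=4s/5+O(\log s)\le s.\qquad\square$$

The *lifetime* of a subpath is the interval of the ordering from its first variable read to its last.

**Lemma 7.3.** *There are a line $L$ and $2m$ windows with pairwise disjoint lifetimes such that, in each of these windows $\omega$, the cells $(\omega,\ell,L(\ell))$, $0\le\ell\le\Delta$, have pairwise disjoint lifetimes.*

*Proof.* Consider any family of disjoint subpaths, and a member $P$. Suppose that the lifetime of another member starts earlier and meets that of $P$. Then this member contains an edge cut by the prefix ending at the first variable read from $P$. By Lemma 7.2, each lifetime thus meets at most $s$ lifetimes that start earlier.

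Apply this to the cells of a window $\omega$. At most $s(\Delta+1)p\le p^2/2$ pairs of cells have intersecting lifetimes. As $p>\Delta$, two different cells lie on at most one common line. So at least half of the lines have the required property for $\omega$. Consequently some line $L$ has it for at least $h/2=2m(s+1)$ windows.

Now apply the same observation to these windows. Greedy coloring in order of starting time divides them into $s+1$ classes, each with pairwise disjoint lifetimes. One class has at least $2m$ members. □

*Proof of Theorem 7.1.* Let $\omega_1,\dots,\omega_{2m}$ be the windows of Lemma 7.3, in the order in which they are read. Identify the grid position $(r,c)$ with the item $(\omega_r,\omega_{m+c},L)$, and call these $m^2$ items *selected*.

Among the symbols of selected items, the cell $(\omega_r,\ell,L(\ell))$ contains just $x_\ell^{r*}$ and $z_{>\ell}^{r*}$. The cell $(\omega_{m+c},\ell,L(\ell))$ contains just $y_\ell^{*c}$ and $z^{*c}_{>\ell}$. No other cell contains a symbol of a selected item. Therefore, once all remaining variables are fixed, $B_D$ acts on consistent assignments as a grid program whose states are its nodes.

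Let $\Omega_{rcj}$ be the event that exactly two flips occur under $D$, namely at the first copy of $y_0^{rc}$ and at the first copy of $y_j^{rc}$ in their runs. These $m^2\Delta$ events are disjoint and equally likely. Each has probability at least
$$\eta^2(1-\eta)^n\ge\frac1{32n^2}.$$

Condition on their union. The assignment is then consistent, and the selected symbols have the distribution of Theorem 5.1. The remaining variables are independent of them and of $(r,c,j)$. If $x_j^{rc}=-x_0^{rc}$, then (3) becomes
$$R=2x_0^{rc}\sum_{i=1}^{j}2^iz_i^{rc},$$
and so $f=x_0^{rc}z_j^{rc}$.

By Theorem 5.1, the conditional error is at least $1/8$ for every setting of the remaining variables. The error of $B_D$ is thus at least $m^2\Delta/(256n^2)>1/(16n^2)$, a contradiction. □

*Proof of Theorem 1.1.* Append $\xi,\xi'$ to the path. Proposition 3.1 gives a TAN $N$ with $f_N=f$ and $O(s)$-bit probabilities.

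Let $N'$ have a uniform class variable and class-conditional distributions $U$ and $D$. Both are Markov chains along the list of runs, so $N'$ is a TAN on a path. Its conditional probabilities are $1/2$, $\eta$ and $1-\eta$.

An OBDD with error at most $1/(32n^2)$ under $(U+D)/2$ can serve as both $B_U$ and $B_D$. Its size therefore exceeds $2^{s/10}$. On the other hand, reading along the path of $N$, while storing the last bit and the partial sum of $q$, gives an exact OBDD of size $2^{O(s)}$. Finally, $s=\Theta(n^{1/12})$. □

*Proof of Theorem 1.2 a).* Add a variable on which $f$ does not depend. Generate it first, uniformly, and let it choose between $U$ and $D$. A generator needs one node per layer for $U$ and two for $D$, so the width is at most 3. Fixing the new variable in an approximating OBDD gives $B_U$ and $B_D$, and Theorem 7.1 applies. □

## 8 Distributions of width two and the proof of Theorem 1.2 b)

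The notation of this section is independent of Sections 5–7.

We use the existence of expanders (Bollobás [3]). There is a constant $0<\alpha\le1$ such that, for every large $m$, some simple 4-regular graph $\Gamma$ on $[m]$ has at least $\alpha|A|$ edges leaving every set $A$ with $|A|\le m/2$.

### Description of the function and the distribution

List the $2m$ vertex occurrences along an Euler tour of $\Gamma$. Replace the two occurrences of vertex $i$ by variables $x_i$ and $y_i$. Let $F$ be the sum of the $2m-1$ products of consecutive variables.

Substituting $y=x$ gives a polynomial $F_0(x)$ with one term for each edge of $\Gamma$ but one. Let $\theta$ be a most likely value of $F_0$ for uniform $x$. Its probability $\mu$ is at least $1/(2m)$. With one more variable $\xi$, so that $n=2m+1$, put
$$f=sgn\Big(8m\sum_{i=1}^m2^i(x_i-y_i)+2(F-\theta)+\xi\Big).$$
This QTF has path-width 1. If $x\neq y$, then $f=x_i$ for the largest $i$ with $x_i\ne y_i$.

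Let $t=\lfloor\alpha m/20\rfloor$ and $\kappa=\lfloor\log m\rfloor$, and let $\eta$ be a power of two in $[\kappa/t,2\kappa/t]$. Choose $x$ and $\xi$ uniformly. Independently for each $i$, let $y_i=-x_i$ with probability $\eta$, and $y_i=x_i$ otherwise. This distribution has width 2. Put
$$\rho=\Pr[x=y]=(1-\eta)^m\ge m^{-O(1)},\qquad\varepsilon=\frac{\rho}{2m^3}.$$

Consider an OBDD of size $S$ with error at most $\varepsilon$. Take a prefix of its ordering containing exactly $m$ of the variables $x_i,y_i$. Call an index $i$ *early*, *split* or *late* if the prefix contains two, one or none of $x_i,y_i$, respectively. The numbers of early and late indices are equal.

**Lemma 8.1.** *If fewer than $t$ indices are split, then $S\ge2^{\Omega(m)}$.*

*Proof.* At least $\alpha(m-t)/2-4t-1\ge\alpha m/4$ terms of $F_0$ join an early and a late index. By (1), their coefficient matrix has rank at least $\alpha m/64$.

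Substitute $y=x$, and let $\varphi$ indicate that the OBDD outputs $1$ for $\xi=1$ and $-1$ for $\xi=-1$. Then $\varphi$ differs from the indicator of $F_0=\theta$ with probability at most $2\varepsilon/\rho=m^{-3}\le\mu/(4m+6)$.

Apply Lemma 4.1 with the early, late and split variables as $a,b,c$. For each $c$ there are at most $S^2$ subfunctions. Hence $\alpha m/64\le\log(128m^2S^2)$. □

**Lemma 8.2.** *If at least $t$ indices are split, then $S\ge\binom t\kappa\big/(2^{\kappa+1}t)$.*

*Proof.* Choose $t$ split indices, and renumber them $1,\dots,t$ in increasing order. If $x_i$ is in the prefix, put $(a_i,b_i)=(x_i,y_i)$. Otherwise put $(a_i,b_i)=(-y_i,-x_i)$. Thus $a$ is read before $b$.

For $E\subseteq[t]$, let $a^E$ be $a$ with the coordinates in $E$ negated. If the pairs at all other indices agree, then
$$f(a,a^E)=a_{\max E}\qquad\text{for } E\neq\varnothing. \tag{4}$$
Let $err(E)$ be the probability of an error on $(a,a^E)$ for uniform $a$. By averaging, we can fix $\xi$ and agreeing values for the other pairs so that
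$$\sum_{E\subseteq[t]}\eta^{|E|}\,err(E)\le\varepsilon/\rho. \tag{5}$$

Consider pairs $(a,E)$ with $|E|=\kappa$. Call such a pair *positive* if $a_i=1$ for all $i\in E$. Call it *reliable* if the OBDD is correct on $(a,a^{E'})$ for every non-empty $E'$ with $|E'\setminus E|\le1$.

For a fixed non-empty $E'$ and a uniform $E$ of size $\kappa$,
$$\Pr\big[|E'\setminus E|\le1\big]\le t\,(\kappa/t)^{|E'|-1}\le m^2\eta^{|E'|}.$$
By (5), the fraction of unreliable pairs is at most $m^2\varepsilon/\rho=1/(2m)\le2^{-\kappa-1}$. The fraction of positive pairs is $2^{-\kappa}$. So at least $2^{t-\kappa-1}\binom t\kappa$ pairs are both positive and reliable.

Label each of them by the node reached on $a$ at the end of the prefix, the vector $a^E$, and $\min E$. There are at most $S\,2^t\,t$ labels. It suffices to show that no label is repeated.

Suppose that two different pairs $(a,E)$ and $(\hat a,\hat E)$ have the same label. Then $E\ne\hat E$. Let $i=\max(E\triangle\hat E)$, and assume by symmetry that $i\in E$. As the minima agree, $i>\min E$. Obtain $b$ from $a^E=\hat a^{\hat E}$ by negating the coordinates in $E\cap\{i,\dots,t\}$.

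The vector $b$ differs from $a$ exactly on the non-empty set $E\cap[i-1]$. By (4), $f(a,b)=1$. It differs from $\hat a$ exactly on $(\hat E\cap[i-1])\cup\{i\}$. By (4), $f(\hat a,b)=\hat a_i=-a_i=-1$.

By reliability, the OBDD is correct on both inputs. But $a$ and $\hat a$ lead to the same node, so the two outputs are equal, a contradiction. □

Since $t=\Theta(n)$ and $\kappa=\Theta(\log n)$, both lemmas give $S\ge n^{\Omega(\log n)}$. Also, $\varepsilon\ge n^{-c_0}$ for an absolute constant $c_0$. This proves Theorem 1.2 *b)*.
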